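# WORK LOWER BOUNDS FOR LOCALLY PRECONDITIONED KRYLOV SUBSPACE METHODS FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unpreconditioned CGLS solves a sparse least squares problem to accuracy $\varepsilon$ in $O(\operatorname{nnz}(A)K)$ operations, where $K$ is of order $\kappa(A)\log(1/\varepsilon)$. We give explicit problems on which every method composed of sparse products and sparse triangular solves needs $\Omega(\operatorname{nnz}(A)K/\log K)$ operations, subject to the following restrictions. The sparsity patterns do not depend on the right-hand side. One parameter $\Lambda\ge K^2$ bounds the number of steps, their norms, and the graph distance between coupled unknowns. The dimension of the problem is exponential in a power of $\Lambda$. Orderings and coefficients may depend on $A$ in any way, and set-up is free. For these problems, SOR inner iterations save at most a constant factor over CGLS, and incomplete factorizations that meet the restrictions save at most a factor $O(\log K)$, whatever their number of nonzeros.

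**Key words.** least squares problems, preconditioner, inner-outer iteration, incomplete factorization, GMRES method, CG method, lower bound, expander graph

**AMS subject classifications.** 65F08, 65F10, 65F20, 65F50, 68Q17

## 1. Introduction

We study the cost of the sparse least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has full column rank. Its solution $x_*$ satisfies

$$Nx_*=A^Tb,\qquad N=A^TA. \tag{1.2}$$

We call $x$ *$\varepsilon$-accurate* if $\|A(x-x_*)\|_2\le\varepsilon\|Ax_*\|_2$. The CGLS method finds such an $x$ in

$$O\big(\operatorname{nnz}(A)\,\kappa(A)\log(1/\varepsilon)\big) \tag{1.3}$$

operations, where $\operatorname{nnz}(A)$ is the number of nonzeros and $\kappa(A)$ is the condition number.

Preconditioners are meant to improve on (1.3), and for special matrices they do. If $N$ is the five-point Laplacian, SSOR and modified incomplete Cholesky preconditioning replace $\kappa(A)$ by $\kappa(A)^{1/2}$ [2], [9]. Graph Laplacians have approximate Cholesky factors that give nearly linear work [10]. For general least squares problems, there are robust incomplete factorizations such as RIF [3]. Morikuni and Hayami [12] proposed using a few stationary inner iterations instead of a stored factor. BA-GMRES with NR-SOR inner iterations was the fastest method in most of their experiments. Their theory, continued in [13], guarantees convergence without breakdown, but gives no general improvement in the order of (1.3). This raises the question whether either kind of preconditioner can give one.

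Known lower bounds do not answer this question. The bound (1.3) is optimal for methods that see $A$ only through matrix-vector products [14], [7], [16], but a relaxation sweep or a factorization reads the entries of $A$. Optimal preconditioners with a given sparsity pattern have been studied through the condition number [8], which does not bound the number of Krylov iterations from below. Lower bounds for distributed methods use the fact that information crosses one edge per round [15], whereas one triangular solve can carry it across the whole graph.

In this paper, we give a negative answer for a large class of methods. Let $K$ be of order $\kappa(A)\log(1/\varepsilon)$, and let $\rho$ be the largest graph distance between two unknowns coupled by the method. For explicit matrices with seven nonzeros per column, we prove that

$$\text{work}\ \ge\ c\,\frac{\operatorname{nnz}(A)\,K}{\min\{\rho,\log K\}}. \tag{1.4}$$

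The methods may consist of any sequence of sparse products and triangular solves, in any orderings. To our knowledge, this is the first lower bound of nearly the order (1.3) that allows triangular solves designed with full knowledge of $A$.

There are three restrictions.

1. The sparsity patterns must not depend on $b$.
2. A parameter $\Lambda\ge K^2$ must bound $\rho$, the number of steps, and the norms of the matrices and triangular inverses used.
3. The dimension is exponential in a power of $\Lambda$.

The constant $c$ does not depend on $\Lambda$. Thus (1.4) excludes better estimates that are uniform in the dimension. It does not exclude estimates containing powers of $\log n$.

The proof borrows several known tools: the estimate for walks on expanders [1], Stallings folding [17], Brooks' counting functions on free groups [4], polynomial approximation of inverses [6], and localization of operator norms [5], which was applied to graphs of large girth in [18]. The main new step is Theorem 3.1.

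Section 2 describes the problems and methods and states the main theorem. Section 3 counts the walks along which a method can carry information. Section 4 converts this count into an error bound. Section 5 treats BA-GMRES and CGLS with inner iterations and incomplete factorizations, and section 6 concludes.

## 2. Framework for the lower bound

Throughout, $\|\cdot\|$ is the 2-norm and logarithms are natural.

### 2.1. The problems

Fix $d\ge6$, put $q=d-1$, and fix $\lambda<q$. Unless stated otherwise, constants depend only on $d$ and $\lambda$.

Let $G$ be a simple $d$-regular graph on a set $V$ of $n$ vertices, with adjacency matrix $W$. We always assume that

$$\big\|W-\tfrac dn\mathbf 1\mathbf 1^T\big\|\le\lambda. \tag{2.1}$$

The girth of $G$ is the length of its shortest cycle. For every large prime $p\equiv1\pmod{20}$, the construction of [11] gives such a graph with $d=6$, $\lambda=2\sqrt5$, $n=p(p^2-1)/2$, and girth at least $2\log_5p$. Hence, girth at least $g$ is available with $n=e^{O(g)}$.

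For $0<\eta\le1$, define

$$A=\begin{bmatrix}W\\ \eta I\end{bmatrix},\qquad N=W^2+\eta^2I,\qquad K=\eta^{-1}\log(1/\varepsilon). \tag{2.2}$$

Then $\operatorname{nnz}(A)=(d+1)n$ and $\kappa(A)\le(d+1)/\eta$. Section 4 shows that $\kappa(A)$ has exact order $1/\eta$ under the hypotheses below.

### 2.2. The methods

Every component of every vector is *placed* at a vertex of $G$. Rows $v$ and $n+v$ of $A$, and the unknown $x_v$, are placed at $v$. Work vectors may have any finite length and any placement. The *length* of a matrix position $(i,j)$ is the distance in $G$ between the places of $i$ and $j$. The *range* of a matrix is the largest length of a position in its sparsity pattern.

**Algorithm 2.1** Method composed of products and triangular solves.

1. *Put* $z_0=b$.
2. *For* $k=1,2,\dots,s$, *Do*
3. $\quad$ *either compute* $z_k=S_kz_{k-1}$, *or solve* $S_kz_k=z_{k-1}$.
4. *EndDo*
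5. *Output* $x=z_s$.

In a solve, $z_k$ and $z_{k-1}$ have the same placement, and the pattern of $S_k$ is lower triangular in some ordering, which may change with $k$.

A *scheme* specifies the placements, the type of each step, and the sparsity patterns. Its *work* $w$ is the total number of positions of positive length in these patterns. Its *range* $\rho$ is the largest length that occurs, taken to be at least 1.

A *run* of the scheme assigns real values to the positions. It is *$\Lambda$-bounded* if

$$s\le\Lambda,\qquad \rho\le\Lambda,\qquad \|S_k\|\le\Lambda\ \text{ for all }k,\qquad \|S_k^{-1}\|\le\Lambda\ \text{ for all solves}.$$

The vector $z_k$ may hold all vectors computed so far. Copies, scalings, and linear combinations of vectors with the same placement use positions of length zero, so they are free. The values in a run may depend on $b$ in any way, so inner products and parameter tuning are free as well. Thus $w$ counts only multiply-add operations that couple different vertices.

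### 2.3. Main theorem

THEOREM 2.1. *There are constants $c,\varepsilon_0\in(0,1)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\Lambda\ge K^2$ be an integer, and let $G$ satisfy (2.1) and have girth at least $\Lambda^9$. Fix a scheme with*

$$w\le\frac{c\,nK}{\min\{\rho,\log K\}}. \tag{2.3}$$

*Then there are at least $n/2$ vertices $u$ such that, for $b=(0,e_u)$, every $\Lambda$-bounded run gives*

$$\|A(x-x_*)\|\ \ge\ \frac{\eta^{1/2}\varepsilon^{1/4}}{24d}\ >\ \varepsilon\|Ax_*\|. \tag{2.4}$$

CGLS is $\varepsilon$-accurate after $O(nK)$ operations. Hence, (2.3) has the best possible order for bounded $\rho$, and is within a factor $O(\log K)$ of it in general.

Since $K\ge\log(1/\varepsilon_0)$, we may assume in all proofs that $K$ and $\Lambda$ exceed any given constant.

## 3. Walks served by a schedule

A walk in $G$ is *reduced* if it never traverses an edge and then immediately returns along it. Cancelling such pairs turns any walk $h$ into a unique reduced walk $[h]$. The reverse of $h$ is denoted by $\bar h$. There are $ndq^{t-1}\ge nq^t$ reduced walks of length $t\ge1$.

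A *schedule* is a sequence $r_1,\dots,r_w$ of nonempty reduced walks, called *routes*. It *serves* a reduced walk $g$ if

$$g=[r_{i_1}r_{i_2}\cdots r_{i_k}]\quad\text{for some } i_1<i_2<\dots<i_k,$$

where each route starts at the end of the preceding one. Empty walks are also regarded as served.

THEOREM 3.1. *There are constants $c_1,t_0>0$ with the following property. Let $t\ge t_0$, and let the girth of $G$ exceed $t$. If all routes have length at most $\rho$ and*

$$w\le\frac{c_1nt}{\min\{\rho,\log t\}},$$

*then at most one quarter of the reduced walks of length $t$ are served.*

Fix $\beta\in(0,1)$ so small that $\theta=(\lambda+2\beta d)/q<1$. Since $n>t\ge t_0$, we may assume $\beta n\ge2$.

LEMMA 3.2. *Let $X_0,\dots,X_t\subset V$ have at most $\beta n$ elements each. The number of walks $(v_0,\dots,v_t)$ with $v_i\notin X_i$ for at most $y$ indices $i$ is at most $n\beta^{-y}(\theta q)^t$.*

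*Proof.* Let $D_i$ be diagonal, with entries 1 on $X_i$ and $\sqrt\beta$ elsewhere. Then $\|D_i\mathbf 1\|^2\le2\beta n$, so (2.1) gives $\|D_{i-1}WD_i\|\le\theta q$. Hence,

$$\mathbf 1^TD_0(D_0WD_1)\cdots(D_{t-1}WD_t)D_t\mathbf 1\le n(\theta q)^t.$$

The left-hand side is a sum of nonnegative weights over all walks. Each walk in question has weight at least $\beta^y$. □

The next two subsections prove Theorem 3.1 for the two values of the minimum.

### 3.1. Short routes

Assume $w\rho\le c_1nt$. Write out the routes in order as one list of at most $w\rho$ directed edges. Reduction only deletes edges, so a served walk is a subsequence of this list.

Cut the list into $J\le4c_1t/\beta+1$ consecutive blocks of at most $\beta n/2$ edges. Each block touches at most $\beta n$ vertices. The edges of a served walk of length $t$ come from a nondecreasing sequence of blocks, and there are at most $\binom{t+J}{J}$ such sequences. By Lemma 3.2 with $y=0$, the fraction of served walks is at most

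$$\binom{t+J}{J}\theta^t.$$

This is at most $1/4$ if $c_1$ is small and $t_0$ is large.

### 3.2. Routes of arbitrary length

Assume $w\le c_1nt/\log t$. Now a single route may contain every short walk, and long routes may cancel each other almost completely. We handle this with a statistic that is nearly additive under cancellation.

Let $j=\lceil c_2\log t\rceil$, with $c_2$ chosen below, and put $\ell=2j$. Let $\mathcal W$ be the set of reduced walks of length $\ell$. For a reduced walk $g$, define

$$\Phi(g)=\sum_a(e_a-e_{\bar a})\in\mathbf R^{\mathcal W},$$

where $a$ runs over all occurrences of subwalks of length $\ell$ in $g$. The coordinates of $\Phi$ are the counting functions of [4].

Clearly $\Phi(\bar g)=-\Phi(g)$. If $gh$ is reduced, then $\Phi(gh)-\Phi(g)-\Phi(h)$ has 1-norm at most $2\ell$. In general, write $g=g'f$ and $h=\bar fh'$ with $g'h'$ reduced, and apply this estimate three times. We obtain

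$$\|\Phi([gh])-\Phi(g)-\Phi(h)\|_1\le6\ell. \tag{3.1}$$

Cut the schedule into

$$J\le\frac{4c_1t}{\beta\log t}+1 \tag{3.2}$$

consecutive blocks of at most $\beta n/2$ routes. We may assume $J\le t$ and $w\le nt$. A *block walk* is the reduction of any concatenation of routes from a single block.

LEMMA 3.3. *If $c_2$ and $t_0$ are large enough, there is a subspace $U\subset\mathbf R^{\mathcal W}$ with $\dim U\le|\mathcal W|/(64t^2)$ that contains $\Phi(h)$ for every block walk $h$.*

*Proof. Step 1: folding a block.* Consider a block of $k$ routes. Form a graph with one *marked* vertex for each vertex of $G$ that is an end of one of these routes. Let $k'$ be the number of marked vertices. For each route, join its marked ends by a copy of the route with new interior vertices. This graph maps naturally to $G$, and its number of edges minus its number of vertices is $k-k'$.

Whenever two edges leave the same vertex and have the same image in $G$, identify them and their other ends [17]. Each such fold removes one edge and at most one vertex. The process ends with a graph $\Delta$ whose map to $G$ is injective on the edges at each vertex. Hence, $\Delta$ has degrees at most $d$, and its reduced walks map to reduced walks.

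A concatenation of routes of the block defines a walk in $\Delta$. Reducing it in $\Delta$ shows that every block walk of this block is the image of a reduced walk of $\Delta$ between marked vertices.

The marked vertices remain distinct and have degree at least 1. All other vertices have degree at least 2, since the routes are reduced. Call a vertex *special* if it is marked or has degree at least 3. Folding does not increase the number of edges minus the number of vertices, so

$$\sum_{v\in\Delta}(\deg v-2)\le2k-2k'.$$

The marked vertices contribute at least $-k'$. Thus there are at most $2k-k'$ unmarked special vertices, and at most $2k\le\beta n$ special vertices in all. They divide $\Delta$ into at most $(k-k')+2k\le3k$ *arcs*, whose interior vertices are not special.

*Step 2: the subspace.* Call $a\in\mathcal W$ *exceptional* if, for some block, it is the image of a reduced walk of $\Delta$ that contains a special vertex. Let $U$ be spanned by

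- the vectors $e_a$ with $a$ exceptional, and
- the vectors $\Phi(f)$, where $f$ is the image of an arc of some block.

A reduced walk between marked vertices is a concatenation of whole arcs. Each of its subwalks of length $\ell$ lies within one arc or contains a special vertex. Hence, $\Phi(h)\in U$ for every block walk $h$.

*Step 3: the dimension.* Fix $\gamma\in(0,1)$ with $\theta\beta^{-\gamma}<1$, and put $\theta_1=\max\{\theta\beta^{-\gamma},q^{-\gamma}\}<1$. For one block, let $Z$ be the set of images of reduced walks of length $j$ in $\Delta$ that start at a special vertex. We count these in two classes.

Suppose such a walk has at most $\gamma j$ nonspecial vertices. Apply Lemma 3.2 with every $X_i$ equal to the image of the set of special vertices. This class has at most $n\beta^{-\gamma j}(\theta q)^j$ images.

Otherwise, at most $(1-\gamma)j$ interior vertices of the walk are special. The continuation is forced at a nonspecial vertex, and has at most $q$ choices at a special one. Counting the starting vertex and the first edge, this class has at most $nd\,q^{(1-\gamma)j}$ walks. Therefore,

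$$|Z|\le2dn(\theta_1q)^j.$$

An exceptional walk of this block, or its reverse, contains a member of $Z$ in one of $j+1$ positions. So the block has at most $2(j+1)q^j|Z|$ exceptional walks. Summing over the blocks gives

$$\frac{\dim U}{|\mathcal W|}\le\frac{3w}{nq^{2j}}+4d(j+1)J\theta_1^j\le3tq^{-2j}+4d(j+1)t\theta_1^j.$$

This is at most $1/(64t^2)$ for large $c_2$ and $t_0$. The choice of $c_2$ does not depend on $c_1$. □

We now finish the proof of Theorem 3.1. Let $Q$ be the orthogonal projector onto $U$, so that $\sum_a\|Qe_a\|^2=\dim U$. Choose a reduced walk $g$ of length $t$ uniformly at random. Each of its subwalks of length $\ell$ is uniform on $\mathcal W$, and so is its reverse. Hence,

$$\mathbb E\|Q\Phi(g)\|\le2t\sqrt{\dim U/|\mathcal W|}\le\tfrac14.$$

Thus $\|Q\Phi(g)\|\le1$ with probability at least $3/4$. We show that no such $g$ is served.

Since the girth exceeds $t$, the vertices of $g$ are distinct. Hence, $\Phi(g)$ has exactly $2(t-\ell+1)$ nonzero entries, all equal to $\pm1$. Put $\sigma=(I-Q)\Phi(g)$. For $t_0$ large, we have $\ell\le t/2$, and

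$$\sigma\perp U,\qquad\|\sigma\|_\infty\le2,\qquad\sigma^T\Phi(g)\ge2(t-\ell+1)-1\ge t.$$

If $g$ were served, then $g=[h_1\cdots h_J]$ with block walks $h_i$, some possibly empty. By (3.1) and Lemma 3.3, $\Phi(g)$ would be within $6\ell J$ of $U$ in the 1-norm. Therefore,

$$t\le\sigma^T\Phi(g)\le12\ell J.$$

Since $\ell\le2c_2\log t+2$, this contradicts (3.2) for small $c_1$ and large $t_0$. This proves Theorem 3.1. □

## 4. Error of a run

A triangular solve may connect two nearby vertices by a long detour around a cycle of $G$. Theorem 3.1 says nothing about such connections. We show that they are negligible in a bounded run by repeating the run on a tree. The hypotheses of Theorem 2.1 are assumed in this section.

### 4.1. Lifting to the tree

Let $\mathcal T$ be the infinite $d$-regular tree, with a covering map onto $G$. Distinct vertices of $\mathcal T$ above the same vertex of $G$ are at distance at least the girth. An index placed at $v$ is given one copy at each vertex of $\mathcal T$ above $v$.

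Let $S$ have range at most $D$, where $2D$ is less than the girth. Its *lift* $\tilde S$ has the entry $S_{ij}$ between copies of $i$ and $j$ at distance at most $D$, and zeros elsewhere. Lifting preserves sums and transposes. It preserves a product whenever the ranges of the factors add up to less than half the girth.

For a finitely supported vector $y$ on $\mathcal T$, let $\pi y$ be obtained by summing over the copies of each index. Then $\pi\tilde Sy=S\pi y$.

LEMMA 4.1. *If $S$ has range at most $D$, where $D\ge1$ is an integer and the girth exceeds $8D$, then $\|\tilde S\|\le2\|S\|$.*

*Proof.* Root the tree. Let layer $k$ consist of the vertices with depth in $[2Dk,2D(k+1))$. Layer 0 forms one piece. For $k\ge1$, divide layer $k$ into pieces according to the ancestor at depth $2Dk-D$.

Each piece lies in a ball of radius $3D$. If $y$ is supported on one piece, then $y$ and $\tilde Sy$ are supported in a ball of radius $4D$, on which the covering map is injective. Hence, $\|\tilde Sy\|=\|S\pi y\|\le\|S\|\|y\|$.

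Distinct pieces in layers of equal parity are more than $2D$ apart. Vectors supported on them therefore have images with disjoint supports. Splitting a vector into its even and odd layers gives the result. □

LEMMA 4.2. *Let $S$ be square, with range, $\|S\|$, and $\|S^{-1}\|$ at most $\Lambda$. Assume that $\tilde S$ has a bounded inverse. Then $\|\tilde S^{-1}\|\le4\Lambda$, and there is a matrix $P$ of range at most $2\Lambda^7$ such that $\|P\|\le\Lambda$ and*

$$\|S^{-1}-P\|\le8\Lambda e^{-\Lambda^2},\qquad\|\tilde S^{-1}-\tilde P\|\le8\Lambda e^{-\Lambda^2}.$$

*Proof.* Put

$$H=I-\Lambda^{-2}S^TS,\qquad F=H^{\Lambda^6},\qquad P=\Lambda^{-2}\sum_{i=0}^{\Lambda^6-1}H^iS^T.$$

The eigenvalues of $H$ lie in $[0,1-\Lambda^{-4}]$, so $\|F\|\le e^{-\Lambda^2}$. Since $PS=I-F$, we have $\|P\|\le\Lambda$ and $S^{-1}-P=FS^{-1}$.

Both $P$ and $F$ have range at most $2\Lambda^7$. Thus the identity $PS=I-F$ lifts, and

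$$\tilde S^{-1}=\tilde P+\tilde F\tilde S^{-1}.$$

Lemma 4.1 gives $\|\tilde P\|\le2\Lambda$ and $\|\tilde F\|\le2e^{-\Lambda^2}\le1/2$. The remaining assertions follow. □

### 4.2. The lifted run

Associate a schedule with the scheme as follows. List the positions of positive length step by step. Within a solve, list them row by row in its triangular ordering. Replace each position $(i,j)$ by the unique shortest walk from the place of $j$ to the place of $i$. This schedule has $w$ routes of length at most $\rho$, and it does not depend on the run.

Fix $u\in V$ and a vertex $\tilde u$ above it. Identify each vertex of $\mathcal T$ with the reduced walk in $G$ that is the image of the path to it from $\tilde u$. Given a $\Lambda$-bounded run, apply Algorithm 2.1 to $(0,e_{\tilde u})$ with $\tilde S_k$ in place of $S_k$, and call the output $\tilde x$.

For a solve, write $S_k=D+L$, with $D$ diagonal and $L$ strictly lower triangular. Then $\tilde D^{-1}\tilde L$ is nilpotent, so

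$$\tilde S_k^{-1}=\sum_{i\ge0}(-\tilde D^{-1}\tilde L)^i\tilde D^{-1}$$

is a finite sum of bounded operators. Each nonzero term uses positions in increasing row order. Consequently,

$$\tilde x(g)=0\quad\text{for every walk $g$ from $u$ that is not served}. \tag{4.1}$$

Let $\mathcal B$ be the ball of radius $2\Lambda^8$ about $\tilde u$. The covering map is injective on $\mathcal B$, and we identify $\mathcal B$ with its image.

Replace every inverse in the run by the matrix $P$ of Lemma 4.2, and make the corresponding replacement on $\mathcal T$. The two modified outputs are supported in $\mathcal B$ and coincide there. All factors involved have norm at most $4\Lambda$. By telescoping, each output has changed by at most

$$\Lambda(4\Lambda)^{\Lambda-1}\cdot8\Lambda e^{-\Lambda^2}\le e^{-\Lambda}\le\varepsilon.$$

Lemma 4.2 also applies to $N$, since $\tilde N=\tilde W^2+\eta^2I$ is invertible and $\eta^{-2}\le\Lambda$. With $x_*=\eta N^{-1}e_u$ and $\tilde x_*=\eta\tilde N^{-1}e_{\tilde u}$, we obtain

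$$\|(x-\tilde x)|_{\mathcal B}\|\le2\varepsilon,\qquad\|(x_*-\tilde x_*)|_{\mathcal B}\|\le2\varepsilon. \tag{4.2}$$

### 4.3. The exact solution

Let $\mu$ be the positive root of $q\mu^2+\eta\mu=1$. Then $1/d\le\mu\le1/2$. At distance $t$ from $\tilde u$,

$$\tilde x_*=\begin{cases}\dfrac{\mu}{1+\mu^2}\,(-\mu^2)^{t/2},&t\text{ even},\\[2mm]0,&t\text{ odd}.\end{cases} \tag{4.3}$$

Indeed, this vector is square summable because $q\mu^2<1$. At even $t\ge2$, the equation $\tilde N\tilde x_*=\eta e_{\tilde u}$ reduces to $\eta^2=(1/\mu-q\mu)^2$. At $t=0$, it reduces to $(\eta+d\mu)\mu=1+\mu^2$. Both follow from the definition of $\mu$.

We have $q\mu^2\ge1-\eta/2\ge e^{-\eta}$. Hence, for even $t$,

$$\sum_{\operatorname{dist}(v,\tilde u)=t}\tilde x_*(v)^2\ge\frac{e^{-\eta t}}{4d^2}. \tag{4.4}$$

Also, (4.2) and (4.3) give

$$\|Ax_*\|^2=\eta\,x_*(u)\le\eta(\tfrac12+2\varepsilon)\le\eta. \tag{4.5}$$

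Summing (4.4) over even $t\le2/\eta$ and using (4.2) shows that $\|x_*\|^2$ is at least a constant times $1/\eta$. With (4.5), this gives $\sigma_{\min}(A)=O(\eta)$, so $\kappa(A)$ has order $1/\eta$.

### 4.4. Proof of Theorem 2.1

Take $c=\min\{c_1,1\}/4$. We may assume $\rho\le\Lambda$, since otherwise there is no $\Lambda$-bounded run. By (2.3), Theorem 3.1 applies to every even $t\in[K/4,K/2]$. There are at least $K/16$ such lengths.

For a vertex $u$, take the fraction of reduced walks of length $t$ from $u$ that are served, and average it over these $t$. The mean of this quantity over $u$ is at most $1/4$. Hence, it is at most $1/2$ for at least $n/2$ vertices. These vertices depend only on the scheme.

Fix one of them. Let $\mathcal U\subset\mathcal B$ be the set of unserved walks from $u$ with the lengths above. The modulus of $\tilde x_*$ is constant on spheres, and $e^{-\eta t}\ge\sqrt\varepsilon$ for $t\le K/2$. By (4.4) and $K\ge1/\eta$,

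$$\|\tilde x_*|_{\mathcal U}\|^2\ge\frac K{32}\cdot\frac{\sqrt\varepsilon}{4d^2}\ge\frac{\sqrt\varepsilon}{128\,d^2\eta}.$$

By (4.1), $\tilde x$ vanishes on $\mathcal U$. For small $\varepsilon_0$, (4.2) therefore gives

$$\|x-x_*\|\ge\frac{\varepsilon^{1/4}}{12d\sqrt\eta}-4\varepsilon\ge\frac{\varepsilon^{1/4}}{24d\sqrt\eta}.$$

Since $\|Ay\|\ge\eta\|y\|$ for all $y$, the first inequality in (2.4) follows. The second follows from (4.5) when $\varepsilon_0$ is small. □

*Remark.* Some lower bound on the dimension is necessary in this model. The two products with $S_1=b^T$ and $S_2=x_*$ solve the problem with work at most $3n$. They form a $\Lambda$-bounded run as soon as $\Lambda$ reaches the diameter of $G$, which is $O(\log n)$. This example is not a real algorithm, since it exploits our permission to let the values depend on $b$.

## 5. Application to Krylov subspace methods

For the standard outer iterations, the bounds on their coefficients can be proved rather than assumed. We also pass to random right-hand sides and allow a global low-rank correction, such as a coarse space.

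### 5.1. BA-GMRES and CGLS methods

Let $B=CA^T$ be a preconditioner that does not depend on $b$. BA-GMRES applies GMRES to $BAx=Bb$. If $C$ is symmetric positive definite, preconditioned CGLS applies the CG method to (1.2) with the preconditioner $C$. We start from $x_0=0$ and assume exact arithmetic.

Throughout this section, $G$ satisfies (2.1), $\varepsilon\le\min\{\eta,\varepsilon_0\}$, and $b\in\mathbf R^{2n}$ is a standard Gaussian vector. We decrease $\varepsilon_0$ if necessary. Let $\nu$ be the number of outer iterations needed for an $\varepsilon$-accurate solution.

THEOREM 5.1. *Let $\Lambda_0\ge K$ be an integer, and let the girth be at least $\Lambda_0^{27}$. Assume that $\|(BA)^{-1}\|\le\Lambda_0$ and $B=B_0+B_1$, where*

- *$B_0$ is given by a $\Lambda_0$-bounded run of a scheme with work $w$ and range $\rho$;*
- *$\operatorname{rank}B_1\le n^{0.9}$ and $\|B_1\|\le\Lambda_0$.*

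*Then, with probability at least $1-n^{-1/2}$, preconditioned CGLS and BA-GMRES, with or without restarts, satisfy*

$$\nu\,(w+dn)\ge\frac{c\,nK}{2\min\{\rho,\log K\}}. \tag{5.1}$$

*Proof.* Let $\nu_0$ be the largest integer such that $(\nu_0+1)(w+dn)$ is at most the right-hand side of (2.3). Almost surely $\nu\ge1$, so it suffices to prove $\nu>\nu_0$. We may assume $\nu_0\ge1$. Note that $\nu_0\le K$. Put $\Lambda=\Lambda_0^3$.

*Step 1: the residual polynomial.* An iterate with index at most $\nu_0$ has the form $f(BA)Bb$, where $p(z)=1-zf(z)$ is a real polynomial of degree at most $\nu_0$. We claim that every root $\zeta$ of $p$ satisfies $|\zeta|\ge1/\Lambda_0$.

For CGLS, the roots are Ritz values, so they are at least the smallest eigenvalue of $BA$. For one GMRES cycle, write the residual as $(I-BA/\zeta)y$. Here $y$ lies in the complexified Krylov subspace, and $y\ne0$ unless the method terminated earlier. The residual is orthogonal to $BAy$, so

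$$\|BAy\|^2\le|\zeta|\,\|BAy\|\,\|y\|.$$

This gives $|\zeta|\ge1/\Lambda_0$. Restarts multiply the polynomials of the cycles, so the claim holds in all cases.

Call a real polynomial *admissible* if it has degree at most $\nu_0$, value 1 at 0, and all roots of modulus at least $1/\Lambda_0$.

*Step 2: one scheme for all admissible polynomials.* An admissible $p$ is a product of $\lceil\nu_0/2\rceil$ real factors $1-\alpha_1z+\alpha_2z^2$, with $|\alpha_1|\le2\Lambda_0$ and $|\alpha_2|\le\Lambda_0^2$. Starting from $x=0$, perform for each factor

$$y=B_0(b-Ax),\qquad x\leftarrow x+\alpha_1y-\alpha_2B_0Ay.$$

The result is $X_p^0b$, where $X_p^0=f(B_0A)B_0$. This is a $\Lambda$-bounded run of a scheme that does not depend on $p$. The scheme has range $\rho$ and work at most $(\nu_0+1)(w+dn)$.

Write $A^+=N^{-1}A^T$. Summing the square of (2.4) over $n/2$ columns and using $\varepsilon\le\min\{\eta,\varepsilon_0\}$, we get

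$$\|A(X_p^0-A^+)\|_F^2\ge\frac n2\cdot\frac{\eta\sqrt\varepsilon}{(24d)^2}\ge16\varepsilon^2n.$$

*Step 3: the low-rank term.* Put $X_p=f(BA)B$ and $Y_i=A(BA)^iB$ for $0\le i<\nu_0$. The norms of $B$ and $B_0$ are at most $2\Lambda_0^{\Lambda_0}$. Hence, $\|Y_i\|\le e^\Lambda$, and the same holds with $B_0$ in place of $B$. The absolute values of the coefficients of $f$ sum to at most $(1+\Lambda_0)^{\nu_0}\le e^\Lambda$.

Balls of radius less than half the girth contain as many vertices as in the tree, so $n\ge e^{\Lambda^8}$. Thus

$$1/\varepsilon\le e^\Lambda\le n^{1/1000}.$$

The identity

$$(BA)^iB-(B_0A)^iB_0=\sum_{k=0}^i(B_0A)^kB_1(AB)^{i-k}$$

shows that $A(X_p-X_p^0)$ has rank at most $\nu_0n^{0.9}$. Its norm is at most $2e^{2\Lambda}$, so its Frobenius norm is at most $\varepsilon\sqrt n$. Consequently,

$$\|A(X_p-A^+)\|_F^2\ge9\varepsilon^2n\quad\text{for every admissible }p. \tag{5.2}$$

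*Step 4: the random right-hand side.* Let $Y$ and $Y'$ be among $Y_0,\dots,Y_{\nu_0-1},AA^+$. The variable $b^TY^TY'b$ has mean $\operatorname{tr}(Y^TY')$ and variance at most $4ne^{4\Lambda}$. By Chebyshev's inequality and a union bound, all these variables are within $n^{0.8}$ of their means with probability at least $1-n^{-1/2}$.

On this event, $\|Ax_*\|^2=\|AA^+b\|^2\le2n$. Moreover, (5.2) gives, for all admissible $p$ simultaneously,

$$\|A(X_pb-x_*)\|^2\ge9\varepsilon^2n-4e^{2\Lambda}n^{0.8}\ge8\varepsilon^2n.$$

No iterate with index at most $\nu_0$ is therefore $\varepsilon$-accurate. □

### 5.2. SOR-type inner iterations

Order the columns of $A$ in any way, and write $N=L+D+L^T$, where $D=(d+\eta^2)I$ and $L$ is strictly lower triangular. For $0<\omega<2$, an NR-SOR sweep [12] with right-hand side $r$ is equivalent to

$$z\leftarrow z+M^{-1}(A^Tr-Nz),\qquad M=D/\omega+L.$$

A sweep has range 2 and work $O(n)$. We have $\|M\|\le(d+1)/\omega+d^2$. Since $M+M^T=N+(2/\omega-1)D$, we also have $\|M^{-1}\|\le2/\eta^2$.

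With $k$ inner iterations from zero, $BA=I-H^k$, where $H=I-M^{-1}N$. Here

$$N-H^TNH=(2/\omega-1)\,NM^{-T}DM^{-1}N\succeq\frac{(2/\omega-1)\,d\,\eta^2}{\|M\|^2}\,N.$$

This bounds the operator norm $\|H\|_N$ in the $N$-inner product away from 1, and

$$\|(BA)^{-1}\|\le\frac{\kappa(A)}{1-\|H\|_N}.$$

The same estimates hold for a backward sweep, and hence apply to NR-SSOR.

If $k\le K$, Theorem 5.1 therefore applies with $B_1=0$, $w=O(kn)$, and $\Lambda_0$ bounded by a fixed power of $K/(\omega(2-\omega))$. If $k>K$, then $k\nu>K$. We have proved the following.

THEOREM 5.2. *There are constants $c_3,c_4>0$ with the following property. Let $0<\omega<2$, and let the girth be at least $(K/(\omega(2-\omega)))^{c_4}$. Fix any ordering and any number $k$ of inner iterations, independently of $b$. Then BA-GMRES with NR-SOR and CGLS with NR-SSOR each satisfy*

$$k\nu\ge c_3\,\kappa(A)\log(1/\varepsilon)$$

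*with probability at least $1-n^{-1/2}$.*

Thus, on these problems, $k$ inner iterations can reduce the number of outer iterations by at most a factor $O(k)$ compared with CGLS.

### 5.3. Incomplete factorizations

Let $R$ be nonsingular and triangular in some ordering. An incomplete Cholesky or QR factor gives $C=(R^TR)^{-1}$, and a factored approximate inverse gives $C=RR^T$. In both cases, $w\le2\operatorname{nnz}(R)+dn$ and $\operatorname{nnz}(R)\ge n$.

Scaling $R$ does not change the iterates, so we may take $\|R\|=1$. Then $\|R^{-1}\|=\kappa(R)$ and $\|(BA)^{-1}\|\le\eta^{-2}\kappa(R)^2$. Theorem 5.1 with $\Lambda_0=\chi^4$ gives the following.

THEOREM 5.3. *There is a constant $c_5>0$ with the following property. Let $\chi\ge K$ be an integer, and let the girth be at least $\chi^{108}$. Let $R$ be independent of $b$, with $\kappa(R)\le\chi$ and range at most $\rho$, where $1\le\rho\le\chi$. For either choice of $C$, CGLS and BA-GMRES satisfy*

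$$\nu\cdot\operatorname{nnz}(R)\ge c_5\,\frac{\operatorname{nnz}(A)\,\kappa(A)\log(1/\varepsilon)}{\min\{\rho,\log K\}}$$

*with probability at least $1-n^{-1/2}$.*

Nothing else is assumed about the ordering, the dropping rule, or the values in $R$. An incomplete Cholesky factor of $N$ with level of fill $l$ has range at most $2(l+1)$. Also, $\kappa(R)\le\kappa(A)\kappa(AR^{-1})$. Hence, for $\chi\ge\kappa(A)^2$, the hypothesis on $\kappa(R)$ holds for every incomplete factor that does not increase the condition number.

## 6. Conclusions

We proved a lower bound on the work of methods composed of sparse products and triangular solves, for regularized least squares problems on expanders of large girth. When the patterns are independent of the right-hand side, and $K$, the range, the norms, and the number of steps are bounded by a small power of the girth, unpreconditioned CGLS is optimal up to a factor $O(\min\{\rho,\log K\})$.

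In particular, no ordering gives NR-SOR inner iterations a general speed-up of the kind that SSOR achieves on the five-point problem, for relaxation parameters in the range of Theorem 5.2. This is compatible with the timings in [12]. Inner iterations shorten the GMRES basis and so save orthogonalization and storage, which our measure of work does not count.

Two questions remain open. One is whether the factor $\log K$ can be removed. The other is whether a comparable bound holds for preconditioners of unrestricted range, or in dimension polynomial in $\kappa(A)$. By the remark in section 4.4, the latter requires a model that restricts how the values depend on $b$.
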